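# Convergence of Hot DoG: A Counterexample, and a Short Proof via Safeguarding

Claude

*Autonomous unpublished manuscript*

## Abstract

Hot DoG is a learning-rate-free optimizer for the weights of a Bayesian coreset. Its convergence theorem states that, under five assumptions, the mean squared error of the weights after $t$ iterations is $O(1/\sqrt t)$. However, this theorem is false as stated, so it has no proof at full strength. We give a model with three observations that satisfies all five assumptions and in which the weights fail to converge to the optimum, for every choice of hyperparameters. We then add the two safeguards of AMSGrad to the algorithm and prove the claimed rate under four of the five assumptions. The proof takes about a page and uses no auxiliary lemmas. We also show that neither safeguard suffices without the other.

## 1 Introduction

Bayesian coresets reduce the cost of posterior sampling by replacing a large data set with a few weighted observations. Coreset MCMC [Chen and Campbell, 2024] learns the weights during sampling, using gradient estimates computed from the current states of several Markov chains. To avoid tuning a learning rate, Chen, Huggins, and Campbell [2025] introduced *Hot DoG*, which combines the distance-based step size of DoG [Ivgi et al., 2023] with the moving averages of ADAM [Kingma and Ba, 2015].

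Their Theorem 4.1 asserts that the weights converge in mean square at rate $O(1/\sqrt t)$. The published argument, which is the only one we know of, expands the momentum into a sum over all past gradients. It controls the resulting matrix products with three lemmas and then estimates an exponential sum by integration by parts.

In this work, we first show that the asserted conclusion is false (Theorem 3.1). We then recover it, with a much shorter argument, for an algorithm that differs from Hot DoG in two places (Theorem 4.1). The recovered result keeps the last-iterate guarantee, the rate, and the full range of hyperparameters. It does not apply to the unmodified algorithm.

## 2 Background

### 2.1 Coreset MCMC

Let $\ell_1,\dots,\ell_N$ be the log-likelihood terms of a model with prior $\pi_0$ on $\Theta$. Weights $w$ on the first $M$ terms, taken from a feasible set $\mathcal W\subset\mathbb R^M_+$, define the coreset posterior $\pi_w\propto\exp(\sum_{m\le M}w_m\ell_m)\,\pi_0$.

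Coreset MCMC starts from $w_0\in\mathcal W$ and $K\ge2$ chain states $\theta_0\in\Theta^K$. For $t\ge 1$, after computing $w_t$, it draws $\theta_{tk}\sim\kappa_{w_t}(\cdot\mid\theta_{(t-1)k})$ independently over $k$, where the kernel $\kappa_w$ leaves $\pi_w$ invariant. Write
$$\bar\ell_n(\theta_{tk})=\ell_n(\theta_{tk})-\frac1K\sum_{j=1}^K\ell_n(\theta_{tj}),\qquad \bar\ell=(\bar\ell_1,\dots,\bar\ell_M)^\top .$$
With a fresh uniformly random subset $\mathcal S_t\subseteq[N]$ of size $S$, the next gradient estimate is
$$g_{t+1}=\frac1{K-1}\sum_{k=1}^K\bar\ell(\theta_{tk})\Big(w_t^\top\bar\ell(\theta_{tk})-\frac NS\sum_{n\in\mathcal S_t}\bar\ell_n(\theta_{tk})\Big).\tag{1}$$

### 2.2 Hot DoG

Fix $\beta_1,\beta_2\in[0,1)$ and $\epsilon,r>0$. Operations on vectors are coordinate-wise. Starting from $m_0=v_0=0$ and $d_0=r\mathbf 1$, define
$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+g_t, &\qquad d_t&=\beta_1d_{t-1}+(1-\beta_1)\max\Big\{r,\ \max_{k<t}|w_k-w_0|\Big\},\\
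v_t&=\beta_2v_{t-1}+g_t^2, & \alpha_t&=\frac{(1-\beta_1)\sqrt{1-\beta_2^t}}{(1-\beta_1^t)^2\sqrt{1-\beta_2}}\;d_t .
\end{aligned}\tag{2}
$$
With $\operatorname{proj}_{\mathcal W}$ denoting Euclidean projection, the Hot DoG update is
$$w_t=\operatorname{proj}_{\mathcal W}\Big(w_{t-1}-\frac{\alpha_tm_t}{\sqrt{t(\epsilon+v_t)}}\Big).\tag{3}$$

This is the recursion analyzed by Chen et al. [2025, Secs. C.1 and C.3]. Their printed formula for the distance travelled involves $w_t$ before it has been computed; we take the maximum over the available iterates. Their Algorithm 2 differs in some details and includes a warm-up phase, the hot start. Section B.1 shows that these differences do not affect our main counterexample.

Chen et al. assume that $\mathcal W$ is a solid simplex containing an exact coreset $w^\star$, that the gradient estimates are bounded, and that the chains satisfy a mixing condition and a noise condition. We state these formally as Assumptions A.1–A.5 in Section A.1. Their theorem claims that under these assumptions,
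$$\mathbb E\|w_t-w^\star\|^2=O(1/\sqrt t).\tag{4}$$

## 3 Non-Convergence of Hot DoG

The same gradient appears in the numerator and the denominator of Eq. (3), so large gradients are shrunk more than small ones. Skewed subsampling noise therefore acquires a nonzero mean, which pushes the weights away from $w^\star$.

**Theorem 3.1 (Hot DoG non-convergence).** *Let $\Theta=\{0,1\}$ with the uniform prior, let $X_n\mid\theta\sim\mathcal N(\theta,1)$, and let the data be $(\frac32,\frac32,\frac12)$. Take $M=S=1$, $K=2$, $\mathcal W=[0,3]$, $w_0=3$, and $\kappa_w(\cdot\mid\theta)=\pi_w$. Then Assumptions A.1–A.5 hold with $w^\star=2$. For all $\beta_1,\beta_2\in[0,1)$, all $\epsilon,r>0$, and any $\theta_0$, the iterates of Eq. (3) do not converge to $w^\star$ in probability. In particular, Eq. (4) is false.*

The proof is in Section B.1. The settings $w_0=N/M$, $S=M$, and $K=2$ are those used by Chen et al., and the sampler is exact.

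There is a second, separate obstruction. A step that is rescaled coordinate by coordinate can be cancelled by a Euclidean projection at a point other than $w^\star$. Let $\bar v_t=\max_{k\le t}v_k$. The following is proved in Section B.2.

**Proposition 3.2 (Failure without subsampling).** *There is an instance with $S=N$ satisfying Assumptions A.1–A.5, together with a choice of hyperparameters, in which $w^\star=(1,1)$ but almost surely $w_t=(2,0)$ for all $t\ge1$. The same holds if $v_t$ is replaced by $\bar v_t$ in Eq. (3).*

These results correspond to two invalid steps in the published proof.

1. A cross term is discarded because the subsampling noise has mean zero. But the noise is multiplied by a step size that depends on the same subsample through $v_t$.
2. The first lemma infers $AQ\succeq0$ from the fact that a product of positive semidefinite matrices has nonnegative eigenvalues. But $A=\operatorname{diag}(2,1)$, $Q=\phi\phi^\top$, $\phi=(5,6)^\top$, and $e=(1,-1)^\top$ give $e^\top AQe=-4$.

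The mechanism behind Theorem 3.1 is known for ADAM, beginning with Reddi et al. [2018]. The closest result is due to Dereich et al. [2025, Thm. 1.1]: for a quadratic loss with two-point data, ADAM converges to the minimizer for all batch sizes exactly when the data are symmetric. Heilman and Mohanty [2026] give counterexamples for all $\beta_1,\beta_2\in[0,1)$ using gradients close to the pattern $(2,-1,-1)$, which our example also uses. Our contribution is to realize this mechanism within Coreset MCMC, where the step sizes are random and the sampling distribution depends on the weights.

## 4 Safeguarded Hot DoG

### 4.1 Safeguards

We make two changes, both taken from AMSGrad [Reddi et al., 2018]. First, we replace $v_t$ by its running maximum $\bar v_t$. Second, we project in the norm that matches the scaling of the step, as is also done in AdaGrad [Duchi et al., 2011].

For a positive vector $a$, let $\|x\|_a^2=\sum_ia_ix_i^2$, and let $\operatorname{proj}^{a}_{\mathcal W}$ denote projection in this norm. *Safeguarded Hot DoG* keeps Eq. (2) and sets
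$$a_t=\frac{\sqrt{\epsilon+\bar v_t}}{\alpha_t},\qquad w_t=\operatorname{proj}^{a_t}_{\mathcal W}\Big(w_{t-1}-\frac{m_t}{a_t\sqrt t}\Big).\tag{5}$$
No hyperparameter is added. The second change has an effect only when the bound on the total weight is active. Otherwise, both projections simply set negative coordinates to zero.

### 4.2 Convergence Analysis

We now state the corrected theorem, which is proved in Section A.2.

**Theorem 4.1 (Safeguarded Hot DoG convergence).** *Under Assumptions A.1–A.4, for all $\beta_1,\beta_2\in[0,1)$ and $\epsilon,r>0$, the iterates of Eq. (5) satisfy*
$$\mathbb E\|w_t-w^\star\|^2=O(1/\sqrt t).$$

Assumption A.5 is not needed. The implied constant does not depend on $\theta_0$, so the result also holds after a hot start, with $t$ counting weight updates. We have not optimized the constant, which our argument allows to be exponential in $M$.

Neither safeguard suffices alone. Proposition 3.2 rules out using only the running maximum. Theorem 3.1 rules out using only the weighted projection, since all such projections coincide when $M=1$.

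The main difficulty in the proof is that $a_t$ is random and not monotone: $\bar v_t$ pushes it up while $d_t$ pushes it down. However, a projection is unchanged when its norm is multiplied by a scalar, and one explicit scalar makes both the norm and the step size nonincreasing. The effects of momentum and adaptivity then telescope, leaving the usual one-step recursion for stochastic gradient descent.

The ingredients have precedents.

- The treatment of momentum adapts Lemma 1 of Alacaoglu et al. [2020].
- Bounding the dependence between step size and gradient by successive step size differences is standard for AMSGrad; see X. Chen et al. [2019].
- The rescaling is related to the normalization by a product in Robbins and Siegmund [1971], and to the variable-metric arguments of Combettes and Vũ [2013].
- The final induction is a special case of the lemma of Chung [1954].

Among earlier convergence results, the closest are those of Chen and Campbell [2024, Thm. 3.6], for Coreset MCMC with deterministic scalar learning rates and no momentum, and Xiong et al. [2020], for AMSGrad with Markovian data in reinforcement learning. Our proofs do not invoke any of these results.

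## 5 Conclusion

This paper showed that Hot DoG need not converge to the optimal coreset under the assumptions of its convergence theorem. With a running maximum in the denominator and a matching projection, the claimed rate holds and follows from a single potential function. The counterexamples do not contradict the empirical results of Chen et al. [2025]. We have not studied how the safeguards affect practical performance.

---

# Supplementary Material

## A Safeguarded Hot DoG Convergence

### A.1 Assumptions

The following are Assumptions C.1–C.5 of Chen et al. [2025]. Let $G_t=\frac1{K-1}\sum_k\bar\ell(\theta_{tk})\bar\ell(\theta_{tk})^\top$.

**Assumption A.1 (Feasible set).** $\mathcal W=\{w\in\mathbb R^M:w\ge0,\ \sum_mw_m\le B\}$.

**Assumption A.2 (Exactness).** For some $w^\star\in\mathcal W$, the function $\sum_{n\le N}\ell_n-\sum_{m\le M}w^\star_m\ell_m$ is constant $\pi_0$-almost everywhere.

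**Assumption A.3 (Gradient bound).** The estimate in Eq. (1) has sup-norm at most $U$ for all feasible weights, chain states, and subsamples.

**Assumption A.4 (Mixing).** For some $\lambda>0$, $\mathbb E[G_t\mid w_t,\theta_{t-1}]\succeq\lambda I$ for all values of the conditioning variables.

**Assumption A.5 (Noise).** For some $\bar\lambda<\infty$, $\mathbb E[G_{t-j}^\top G_t\mid w_t,\theta_{t-1},w_{t-j},\theta_{t-j-1}]\preceq\bar\lambda I$ for all values of the conditioning variables.

As in the gradient formula of Chen et al. [2025, Sec. C.1], the identity in Assumption A.2 is understood to hold at the states visited by the chains. In both of our counterexamples it holds everywhere.

For either update rule, Eq. (2) and Assumptions A.1 and A.3 give
$$|m_t|\le\frac U{1-\beta_1},\qquad 0\le v_t\le\bar v_t\le\frac{U^2}{1-\beta_2},\qquad r\le d_{t-1}\le d_t\le\max\{r,B\}.\tag{6}$$
The last chain holds because $d_t$ is a moving average, started at $r$, of a nondecreasing sequence in $[r,\max\{r,B\}]$. In particular, $\alpha_t$ stays between two positive constants and converges on every sample path.

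### A.2 Convergence Proof

*Proof of Theorem 4.1.* Let $e_t=w_t-w^\star$. All constants, including those in $O(\cdot)$, are deterministic and independent of $t$ and $\theta_0$.

Let $\mathcal F_t=\sigma(\theta_s,\mathcal S_s:s<t)$, which determines $w_t$ and the quantities in Eq. (2) up to time $t$. By Assumption A.2, averaging $g_t$ over $\mathcal S_{t-1}$ gives $G_{t-1}e_{t-1}$. Assumption A.4 therefore yields
$$\mathbb E\big[\langle g_t,e_{t-1}\rangle\mid\mathcal F_{t-1}\big]\ge\lambda\|e_{t-1}\|^2,\qquad t\ge2.\tag{7}$$

**Rescaling.** Define the scalars $\rho_t,\eta_t$ and the vector $h_t$ by
$$\rho_t=(1-\beta_1^t)^{-2}\prod_{j=1}^M(\epsilon+\bar v_{t,j})^{-1/2},\qquad\eta_t=\frac{\rho_t}{\sqrt t},\qquad h_t=\rho_ta_t.$$
The sequence $\rho_t$ is nonincreasing, and hence so is $\eta_t$. Each coordinate of $h_t$ is also nonincreasing, because
$$h_{t,i}=\frac{\sqrt{1-\beta_2}}{(1-\beta_1)\sqrt{1-\beta_2^t}\;d_{t,i}}\prod_{j\ne i}(\epsilon+\bar v_{t,j})^{-1/2}.$$
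By Eq. (6), $\rho_t$ and $h_{t,i}$ lie between positive constants.

Eq. (5) now reads $w_t=\operatorname{proj}^{h_t}_{\mathcal W}(w_{t-1}-\eta_tm_t/h_t)$. This projection does not increase the $\|\cdot\|_{h_t}$-distance to any point of $\mathcal W$. Taking that point to be $w_{t-1}$ gives $\|e_t-e_{t-1}\|=O(1/\sqrt t)$. Taking it to be $w^\star$, expanding the square, and using $h_t\le h_{t-1}$ shows that $V_t=\|e_t\|^2_{h_t}$ satisfies
$$V_t\le V_{t-1}-2\eta_t\langle m_t,e_{t-1}\rangle+O(1/t).\tag{8}$$

**Telescoping.** Let $b=\beta_1/(1-\beta_1)$ and $q_t=\eta_t\langle m_t,e_t\rangle$. Since $(1+b)m_t=(1+b)g_t+bm_{t-1}$, we have the identity
$$
\begin{aligned}
\eta_t\langle m_t,e_{t-1}\rangle={}&(1+b)\eta_{t-1}\langle g_t,e_{t-1}\rangle+b(q_{t-1}-q_t)\\
&+b\eta_t\langle m_t,e_t-e_{t-1}\rangle-(1+b)(\eta_{t-1}-\eta_t)\langle m_t,e_{t-1}\rangle .
\end{aligned}
$$
The third term is $O(1/t)$. The fourth has absolute value at most $L(\eta_{t-1}-\eta_t)$ for a constant $L$, since $m_t$ and $e_{t-1}$ are bounded. Define the potential
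$$\Phi_t=V_t-2bq_t+2L\eta_t=V_t+O(1/\sqrt t).\tag{9}$$
Substituting the identity into Eq. (8) gives
$$\Phi_t\le\Phi_{t-1}-2(1+b)\eta_{t-1}\langle g_t,e_{t-1}\rangle+O(1/t).$$

**Induction.** The step size $\eta_{t-1}$ is $\mathcal F_{t-1}$-measurable, and $2(1+b)\lambda\eta_{t-1}\|e_{t-1}\|^2\ge cV_{t-1}/\sqrt t$ for a constant $c>0$. Taking expectations and using Eqs. (7) and (9), we obtain a constant $C>0$ such that
$$\mathbb E\Phi_t\le\Big(1-\frac c{\sqrt t}\Big)\mathbb E\Phi_{t-1}+\frac Ct,\qquad t\ge2 .$$
Fix an integer $T\ge\max\{2,c^2,c^{-2}\}$, and choose $A\ge2C/c$ with $\mathbb E\Phi_{T-1}\le A/\sqrt T$. If $t\ge T$ and $\mathbb E\Phi_{t-1}\le A/\sqrt t$, then
$$\mathbb E\Phi_t\le\frac A{\sqrt t}-\frac{cA}{2t}\le\frac A{\sqrt t}-\frac A{2t^{3/2}}\le\frac A{\sqrt{t+1}}.$$
Hence $\mathbb E\Phi_t\le A/\sqrt{t+1}$ for all $t\ge T$. By Eq. (9) and the lower bound on $h_t$, we conclude that $\mathbb E\|e_t\|^2=O(1/\sqrt t)$. ∎

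## B Details of Counterexamples

Both examples have a finite $\Theta$, so Assumptions A.3 and A.5 hold by boundedness. Both use $\kappa_w(\cdot\mid\theta)=\pi_w$, so
$$\mathbb E[G_t\mid w_t,\theta_{t-1}]=\operatorname{Cov}_{\pi_{w_t}}(\ell_1,\dots,\ell_M).$$
This matrix is continuous in $w_t$ on the compact set $\mathcal W$. Assumption A.4 therefore holds whenever it is positive definite throughout $\mathcal W$.

### B.1 Subsampling Bias

*Proof of Theorem 3.1.* Up to additive constants, $\ell_1(\theta)=\ell_2(\theta)=\theta$ and $\ell_3(\theta)=0$. Thus $w^\star=2$ is the unique exact coreset, and $\pi_w$ is Bernoulli with mean $p(w)=1/(1+e^{-w})$. Its variance is positive, so all five assumptions hold. Eq. (1) becomes
$$g_{t+1}=\tfrac12\,\mathbf 1\{\theta_{t1}\ne\theta_{t2}\}\,(w_t-Z_t),$$
where $Z_t=0$ if the third observation is subsampled and $Z_t=3$ otherwise.

**Drift at the optimum.** Let $\xi_{tk}$ be independent uniform variables on $[0,1]$, independent of $\theta_0$ and the subsamples. For $t\ge1$, realize the chains as $\theta_{tk}=\mathbf 1\{\xi_{tk}\le p(w_t)\}$. For $t\ge 0$, define a copy whose weight is frozen at $2$:
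$$\theta^\star_{tk}=\mathbf 1\{\xi_{tk}\le p(2)\},\qquad g^\star_{t+1}=\tfrac12\,\mathbf 1\{\theta^\star_{t1}\ne\theta^\star_{t2}\}\,(2-Z_t).$$
The $g_t^\star$ are i.i.d. With $\nu=\frac23p(2)(1-p(2))>0$, they equal $1$ with probability $\nu$, equal $-\frac12$ with probability $2\nu$, and vanish otherwise.

Define $m_t^\star,v_t^\star$ from $g_t^\star$ by Eq. (2), and set
$$Y_t=\frac{m_t}{\sqrt{\epsilon+v_t}},\qquad Y_t^\star=\frac{m^\star_t}{\sqrt{\epsilon+v^\star_t}}=\sum_{j=1}^t\beta_1^{t-j}\frac{g_j^\star}{\sqrt{\epsilon+v_t^\star}}.$$
Fix $j\le t$ and let $z=\epsilon+\sum_{i\le t,\,i\ne j}\beta_2^{t-i}(g_i^\star)^2$. This variable is independent of $g_j^\star$, so
$$\mathbb E\Big[\frac{g_j^\star}{\sqrt{\epsilon+v_t^\star}}\,\Big|\,z\Big]=\nu\left(\frac1{\sqrt{z+\beta_2^{t-j}}}-\frac1{\sqrt{z+\beta_2^{t-j}/4}}\right)\le0 .$$
For $j=t$, the right side is $\nu\big((z+1)^{-1/2}-(z+\frac14)^{-1/2}\big)$. This function is continuous and strictly negative on the compact interval $[\epsilon,\epsilon+(1-\beta_2)^{-1}]$, which contains $z$. Hence there is a $\delta>0$ such that
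$$\mathbb EY_t^\star\le-\delta\quad\text{for all }t\ge1.\tag{10}$$

**Contradiction.** Suppose that $w_t\to2$ in probability. Then $\mathbb P(\theta_{tk}\ne\theta_{tk}^\star)=\mathbb E|p(w_t)-p(2)|\to0$, so $\mathbb E|g_t-g_t^\star|\to0$ by boundedness. Consequently,
$$\mathbb E|m_t-m_t^\star|\le\sum_{j\le t}\beta_1^{t-j}\,\mathbb E|g_j-g_j^\star|\to0,$$
and likewise $\mathbb E|v_t-v_t^\star|\to0$. Thus $Y_t-Y_t^\star\to0$ in probability.

By Eq. (6), $\alpha_t$ converges to a random limit $\alpha_\infty$ that lies between two positive constants. The unprojected steps are $O(1/\sqrt t)$, and $2$ is interior to $\mathcal W$. So with probability tending to one, the projection is inactive and $w_t-w_{t-1}=-\alpha_tY_t/\sqrt t$. Therefore
$$\frac{\sqrt t\,(w_t-w_{t-1})}{\alpha_\infty}+Y_t^\star\to0\quad\text{in probability}.$$
These variables are uniformly bounded, so their expectations also tend to zero. By Eq. (10), for all large $t$,
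$$\mathbb E\Big[\frac{w_t}{\alpha_\infty}\Big]-\mathbb E\Big[\frac{w_{t-1}}{\alpha_\infty}\Big]\ge\frac\delta{2\sqrt t}.$$
Summing over $t$ gives $\mathbb E[w_t/\alpha_\infty]\to\infty$. This is impossible, because $w_t\le3$ and $\alpha_\infty$ is bounded away from zero. ∎

**Effect of the hot start.** If the hot-start test almost surely never passes, the weight stays at $3$. Otherwise, condition on its first passing at some fixed iteration that has positive probability. The subsequent process follows Eq. (3) from a random initial chain state. Convergence in probability would persist under this conditioning, so Theorem 3.1 again rules it out.

**Effect of using the pseudocode.** Consider Algorithm 2 of Chen et al. [2025], with the projection that their analysis adds. It has the form of Eq. (3), with two differences.

- The constant $\epsilon$ becomes $\epsilon(1-\beta_2^t)/(1-\beta_2)$, which has a positive limit.
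- The multiplier $\alpha_t$ is asymptotic to a positive constant times a different bounded, nondecreasing sequence $d_t$. That sequence satisfies $d_t\ge\beta_1d_{t-1}+(1-\beta_1)|w_{t-1}-3|$, so $w_t\to2$ in probability forces $\lim_t d_t\ge1$.

The proof therefore applies unchanged once $Y_t^\star$ is defined with $\epsilon/(1-\beta_2)$ in place of $\epsilon$.

### B.2 Euclidean Projection

*Proof of Proposition 3.2.* Take $N=M=S=K=B=2$ and
$$\Theta=\{(0,0),(1,1),(6,7),(1,0)\},$$
with the prior uniform on the first three points. The fourth point is used only as an initial state. Let observation $n$ be a success in a Bernoulli trial with success probability $\exp(\theta^{(n)}-8)$, where $\theta^{(n)}$ is the $n$th coordinate of $\theta$.

Then $w^\star=(1,1)$. The support of $\pi_w$ is not collinear, so its covariance is positive definite and all five assumptions hold. Eq. (1) becomes
$$g_{t+1}=\tfrac12\phi_t\phi_t^\top(w_t-w^\star),\qquad\phi_t=\theta_{t1}-\theta_{t2}.$$

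Choose $\beta_1=\frac9{10}$, $r=\frac13$, $\epsilon=\frac49$, and any $\beta_2\in[0,1)$. Start from $w_0=(0,0)$, $\theta_{01}=(1,0)$, and $\theta_{02}=(0,0)$. Then $g_1=(-\frac12,0)$ and $\alpha_1=\frac{10}3\mathbf 1$, which gives $w_1=(2,0)$.

Now let $t\ge2$ and suppose that $w_1=\dots=w_{t-1}=(2,0)$. Almost surely, each of $g_2,\dots,g_t$ is $0$, $-\frac12(5,6)$, or $-\frac12(6,7)$. It follows that $m_t\le0$ and
$$|m_{t,2}|\le\tfrac65|m_{t,1}|,\qquad \epsilon+v_{t,1}\le\epsilon+\tfrac14+v_{t,2}\le\tfrac{25}{16}(\epsilon+v_{t,2}),\qquad d_{t,1}\ge\tfrac12,\quad d_{t,2}=\tfrac13 .$$
The inequality for $v_t$ also holds for $\bar v_t$. With either denominator, the step $u$ added to $w_{t-1}$ before projection satisfies
$$0\le u_2\le\tfrac65\cdot\tfrac54\cdot\tfrac23\,u_1=u_1.$$
Hence $\langle u,y-(2,0)\rangle\le u_1(y_1+y_2-2)\le0$ for every $y\in\mathcal W$. This is the condition for the Euclidean projection of $(2,0)+u$ to equal $(2,0)$. So $w_t=(2,0)$, and the result follows by induction. ∎
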